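# ON THE KERNEL AND THE NUMBER OF PARAMETERS IN LOCAL LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

We ask how many parameters a smooth model needs if its local likelihood fit to a $d$-variate density is to have interior bias $O(h^{2m+2})$. The estimators are those analyzed by Park, Kim and Jones, with a scalar bandwidth and a symmetric, nonnegative, compactly supported kernel. The fitted parameter is required to be stable near the model. We determine the answer for every such kernel. Its least value is $2m+1$ in every dimension, and this is attained by a kernel with convex level sets. Among log-concave kernels that are symmetric in each coordinate, the least value has exact order $d^{m/2}$, against $d^{2m}$ for full log-polynomial fitting. For analytic models on compact parameter sets, the same two thresholds govern the mean squared error rate of the usual local likelihood maximizers, without any stability assumption.

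*AMS 2000 subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Higher order bias, locally parametric density estimation, log-concave kernel, lower bound, thin-shell concentration.

**1. Introduction.** A local likelihood density estimator fits one parametric model $f(\cdot,\theta)$, $\theta\in\mathbb R^p$, separately near each point $x$ [Copas (1995), Hjort and Jones (1996), Loader (1996)]. When the bandwidth $h$ is large the method resembles maximum likelihood, and a small $p$ is desirable. When $h$ is small it resembles kernel estimation, and extra parameters raise the order of the bias.

Park, Kim and Jones (2002) studied the second effect for the class of Eguchi and Copas (1998). In one dimension they obtained bias $O(h^2)$ from one or two parameters and $O(h^4)$ from three or four. In $d$ dimensions they treated $p=d+1$, with bias $O(h^2)$. The standard route to $O(h^{2m+2})$ is to model $\log f$ by a full polynomial of degree $2m$, following Loader (1996) and, in regression, Ruppert and Wand (1994). This takes $\binom{d+2m}{d}$ parameters.

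Earlier savings have come from changing the estimator. Cheng, Choi, Fan and Hall (2000) average univariate fits made at shifted points. Cao, Okuno, Nakagawa and Shimodaira (2021) regress on powers of the distance from $x$, so that their model changes with $x$. We keep the estimator and ask how far the count can be lowered by choosing the model and the kernel. We know of no published lower bound that covers all models.

Under the conditions of Sections 2 and 3, the least numbers of parameters for bias $O(h^{2m+2})$ are as follows. The asymptotic entries refer to fixed $m$ and $d\to\infty$.

| Kernels allowed | Least number of parameters |
|---|---|
| All, or those with convex level sets | $2m+1$ |
| Log-concave and symmetric in each coordinate | $\asymp d^{m/2}$ |
| Product kernels, which are asymptotically the worst | $\sim d^m/m!$ |

Three parameters therefore give bias $O(h^4)$ in any dimension. If the kernel must be log-concave, as most kernels in use are, then order $\sqrt d$ parameters are necessary and sufficient. The lower bound comes from the concentration of log-concave laws on thin shells.

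Section 2 defines the estimators and attaches two polynomial spaces to each kernel. Section 3 shows that their dimensions control the number of parameters, and then optimizes over kernels. Section 4 treats product kernels and bandwidth matrices and discusses limitations. The longer proofs are collected in the Appendix.

**2. Estimating equations and polynomial spaces.** Fix an integer $m\ge1$. A *kernel* is a bounded, compactly supported probability density $K$ on $\mathbb R^d$ with $K(-y)=K(y)$. A *model* is a positive $C^\infty$ function $f(t,\theta)$ on an open set $U\times\Theta_0\subset\mathbb R^d\times\mathbb R^p$, depending on neither $x$ nor $h$. As with log-polynomials, it need not integrate to one; Section 4.3 shows that this makes no difference.

Let $X_1,\dots,X_n$ be a sample from a density $f$, and let $x\in U$. Put $u=\partial\log f(t,\theta)/\partial\theta$ and

$$K_i=K\Big(\frac{X_i-x}h\Big),\qquad S_n=\frac1n\sum_iK_i,\qquad z=z(\theta)=\int K\Big(\frac{t-x}h\Big)f(t,\theta)\,dt .$$

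The estimating functions of Park, Kim and Jones (2002) are

$$\Psi_n(\theta)=\frac1n\sum_iK_iu(X_i,\theta)-\Big\{1-\gamma(z)+\gamma(z)\frac{S_n}z\Big\}\frac{\partial z}{\partial\theta}.$$

We take $\gamma$ continuous near zero and assume throughout, as they do, that $\gamma_0=\gamma(0)\ne1$. The function $\Psi_n$ is the gradient of the local log likelihood

$$L_n(\theta)=\frac1n\sum_iK_i\log f(X_i,\theta)-z+\int^z\gamma(s)\frac{s-S_n}s\,ds .$$

We maximize $L_n$ only when $\gamma_0<1$. This covers the Copas and the Hjort–Jones–Loader versions, which have $\gamma_0=0$. For compact $\Theta\subset\Theta_0$, write $\hat f_n(x)=f(x,\hat\theta_n)$, where $\hat\theta_n$ maximizes $L_n$ over $\Theta$. Ties are broken by a measurable rule that uses only the observations with $K_i>0$.

Let $\mathcal P_j$ denote the polynomials of degree at most $j$, and call a homogeneous polynomial a *form*. Write $\langle a,b\rangle=\int Kab$, with norm $\|\cdot\|$, and let $|g|$ be the largest absolute coefficient of a polynomial $g$. There is a unique $R\in\mathcal P_{2m}$ with

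$$\langle R,g\rangle=g(0)\qquad\text{for all }g\in\mathcal P_{2m}.\tag{2.1}$$

The product $KR$ is the familiar equivalent kernel of local polynomial fitting. By uniqueness $R$ is even, so (2.1) extends to $\mathcal P_{2m+1}$. Its degree is exactly $2m$, since otherwise $g=(y^ty)R$ would contradict (2.1). Also,

$$R(0)=\|R\|^2,\qquad \|R\|\ge1/\|g\|\quad\text{if }g\in\mathcal P_{2m},\ g(0)=1.\tag{2.2}$$

For a form $q$ of degree $j$, let $Tq$ be $q$ minus its orthogonal projection on $\mathcal P_{j-1}$. A space of polynomials is *graded* if it contains the homogeneous parts of its members. We define two spaces.

- $W(K)$ is the smallest graded space that contains $R$ and is closed under differentiation.
- $V(K)$ is the smallest such space that also contains $Tq$ for each of its forms $q$.

Both lie in $\mathcal P_{2m}$, contain the constants and are invariant under translations and dilations. Put

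$$\underline p_m(K)=\dim W(K)\le p_m(K)=\dim V(K).$$

These numbers are unchanged by rescaling $K$, so the customary normalization $K(0)=1$ can be imposed whenever $K(0)>0$.

**3. Theoretical properties.**

3.1. *A sufficient model.* Let the entries of the vector $v(t)$ be a basis of $V(K)$, and consider

$$f(t,\theta)=\exp\{\theta^tv(t)\},\qquad p=p_m(K).\tag{3.1}$$

Let $\mathcal F$ be a class of densities whose logarithms have continuous and uniformly bounded derivatives of orders $0,\dots,2m+2$ on a fixed ball about $x$.

THEOREM 1. *For the model* (3.1) *there is a parameter $\theta_0(f)$, continuous in the derivatives of $\log f$ at $x$ up to order $2m$, and equal to $\theta^*$ when $f=f(\cdot,\theta^*)$ near $x$. It has the following properties whenever the interior of the compact set $\Theta$ contains the closure of $\theta_0(\mathcal F)$.*

(a) *For $f\in\mathcal F$ and small $h$, the equation $E\Psi_n=0$ has a unique root $\theta_h\in\Theta$, and $\theta_h=\theta_0+O(h)$. With $f_0=f(\cdot,\theta_0)$,*

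$$f(x,\theta_h)-f(x)=h^{2m+2}\sum_{|\alpha|=2m+2}\frac{\langle R,y^\alpha\rangle}{\alpha!}\,\partial^\alpha(f-f_0)(x)+o(h^{2m+2}).$$

(b) *If $\gamma_0<1$ and $h\asymp n^{-1/(4m+4+d)}$, then $(nh^d)^{1/2}\{\hat f_n(x)-f(x,\theta_h)\}$ converges in law to $N(0,f(x)\int K^2R^2)$, and*

$$\sup_{f\in\mathcal F}E\{\hat f_n(x)-f(x)\}^2=O\big(n^{-(4m+4)/(4m+4+d)}\big).$$

The variance is thus that of the full log-polynomial fit with the same kernel. Theorems 1–3 are proved in the Appendix.

3.2. *Lower bounds for arbitrary models.* Fix $(x,\theta^*)\in U\times\Theta_0$. For $g\in\mathcal P_{2m}$ with $|g|\le1$, let $f^g$ be a density equal to $f(t,\theta^*)e^{g(t-x)}$ on a small fixed ball about $x$. Its remaining mass may be placed anywhere outside the ball.

Suppose that for every monomial $q\in\mathcal P_{2m}$ and every small $\varepsilon>0$, the equation $E\Psi_n=0$ with $f=f^{\varepsilon q}$ has roots $\theta_{h,\varepsilon}$, for all small $h$, such that

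$$\lim_{\varepsilon\to0}\limsup_{h\to0}|\theta_{h,\varepsilon}-\theta^*|=0,\qquad f(x,\theta_{h,\varepsilon})-f(x)=o(h^{2m})\quad(h\to0).$$

We refer to this as condition (B) at $(x,\theta^*)$. Its first part is the stability requirement: a small smooth departure from the model moves the limiting fit only a little. By Theorem 1, the model (3.1) satisfies (B) everywhere.

THEOREM 2. *If a model satisfies* (B) *on a nonempty open subset of $U\times\Theta_0$, then $p\ge p_m(K)$.*

Hence $p_m(K)$ is the exact number of parameters needed with the kernel $K$. The next result concerns the estimator itself. It assumes neither stability nor identifiability, and the maximizer may lie on the boundary of $\Theta$.

THEOREM 3. *Let $\gamma_0<1$. Let the model be real analytic, with $U$ and $\Theta_0$ connected, and let $\Theta$ be compact with nonempty interior. Suppose that $p<\underline p_m(K)$. Then, for almost every $x\in U$ and all $\theta^*$ in an open dense subset of the interior of $\Theta$,*

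$$\liminf_{n\to\infty}\ n^{4m/(4m+d)}\sup_{|g|\le\delta}E_{f^g}\{\hat f_n(x)-f^g(x)\}^2>0$$

*for every $\delta\in(0,1]$ and every nonrandom sequence $h\to0$.*

3.3. *The best kernel.* We first find the range of the two counts.

THEOREM 4. *Every kernel satisfies*

$$2m+1\le\underline p_m(K)\le p_m(K)\le\binom{d+m}m+\sum_{j=0}^{m-1}(d+2)^j.\tag{3.2}$$

*In every dimension there is a finite mixture $K$ of uniform densities on nested centered boxes for which $V(K)$ consists of the polynomials of degree at most $2m$ in $y_1$ alone. For this kernel $p_m(K)=2m+1$.*

The idea is to make the other coordinates scale with $y_1$, as they do under the uniform law on the double cone $\{|y_i|\le|y_1|\le1\}$. Curvature of $f$ in any direction is then absorbed by the coefficients of the powers of $y_1$. Only finitely many moments need to behave in this way.

LEMMA 1. *Let $Y=(\rho_1\omega_1,\rho_2\omega_2)\in\mathbb R^k\times\mathbb R^{d-k}$ have the kernel $K$ as its density. Assume that the nonnegative pair $(\rho_1,\rho_2)$ and the bounded symmetric vectors $\omega_1,\omega_2$ are independent, and that $\omega_1$ has unit length. Suppose that for some constants $c_b$,*

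$$E\rho_1^{2a}\rho_2^{2b}=c_bE\rho_1^{2a+2b}\qquad\text{for all integers }a,b\ge0,\ a+b\le2m.\tag{3.3}$$

*Then $V(K)=V(K')$, where $K'$ is the density of $\rho_1\omega_1$.*

PROOF. Write $y=(y',y'')$, and let $g=y'^\alpha y''^\beta\in\mathcal P_{2m}$. Put $\tilde g=0$ if $|\beta|$ is odd, and

$$\tilde g=c_bE(\omega_2^\beta)\,y'^\alpha|y'|^{2b}\qquad\text{if }|\beta|=2b.$$

Then $\tilde g$ is zero or a form in $y'$ of the same degree as $g$, and $\tilde g(0)=g(0)$. Symmetry and (3.3) give $\langle w,g\rangle=\langle w,\tilde g\rangle$ for every monomial $w(y')$ of degree at most $2m$. Therefore the polynomial $R$ of $K'$ satisfies (2.1) for $K$. For the same reason, both kernels give the same $Tq$ when $q$ is a form in $y'$ of degree at most $2m$. □

PROOF OF THEOREM 4. The leading form of $R$ has nonzero derivatives of each order $0,\dots,2m$. This gives the first inequality.

For the last inequality, let $T_lq$ be the homogeneous part of $Tq$ of degree $\deg q-2l$. By symmetry, $Tq=q+\sum_{l\ge1}T_lq$. So $V(K)$ is spanned by the results of applying sequences of the operators $\partial_i$ and $T_l$ to the homogeneous parts of $R$.

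Encode each such construction by a word in the letters $1,\dots,d,\mathsf a,\mathsf b$. Start with $\mathsf b^{2l}$ for the part of $R$ of degree $2m-2l$. Then append $i$ for each $\partial_i$ and $\mathsf{ab}^{2l-1}$ for each $T_l$. The encoding is one-to-one, and a form of degree $2m-j$ receives a word of length $j$. That degree therefore contributes at most $(d+2)^j$ dimensions. Degrees up to $m$ contribute at most $\dim\mathcal P_m$, and (3.2) follows.

To construct the kernel, let $I$ be the set of pairs $(a,b)$ in (3.3), and put $\phi(a,b)=(a+b)^2+b^2/(2m)$. Since $\phi$ is positive definite, the matrix $(e^{-L\phi(j-i)})_{j,i\in I}$ tends to the identity as $L\to\infty$. For large $L$ the system

$$\sum_{i\in I}\pi_ie^{-L\phi(j-i)}=2j_1+1,\qquad j\in I,$$

therefore has a positive solution. Define

$$w_i=\pi_ie^{-L\phi(i)},\qquad A_i^2=e^{L\partial_1\phi(i)},\qquad B_i^2=e^{L\partial_2\phi(i)}.$$

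The identity $\phi(j-i)=\phi(j)-j^t\nabla\phi(i)+\phi(i)$ gives

$$\sum_iw_iA_i^{2a}B_i^{2b}=(2a+1)e^{L\phi(a,b)},\qquad(a,b)\in I.$$

In particular $\sum w_i=1$.

Choose $i$ with probability $w_i$, and then choose $Y$ uniformly from $[-A_i,A_i]\times[-B_i,B_i]^{d-1}$. Take $\rho_1=|Y_1|$ and $\rho_2=B_i$. Then

$$E\rho_1^{2a}\rho_2^{2b}=e^{L\phi(a,b)}=e^{Lb^2/(2m)}E\rho_1^{2a+2b}.$$

Lemma 1 applies with $k=1$, and $V(K')=\mathcal P_{2m}$ in one dimension.

Finally, $\partial_1\phi=2(a+b)$ and $\partial_2\phi=2(a+b)+b/m$, with $0\le b/m\le2$. Both are nondecreasing when $I$ is ordered first by $a+b$ and then by $b$. The boxes are therefore nested. □

3.4. *Log-concave kernels.* The kernel just constructed has convex level sets, so unimodality costs no parameters. Log-concavity does have a cost. Call $K$ *unconditional* if it is symmetric in each coordinate separately.

THEOREM 5. *For each $m$ there are positive constants $c_m,C_m$ such that the following hold in every dimension.*

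(a) *Every unconditional log-concave kernel has $\underline p_m(K)\ge c_md^{m/2}$.*

(b) *Some unconditional log-concave kernel has $p_m(K)\le C_md^{m/2}$.*

(c) *Let $K$ be any log-concave kernel, and let $Y$ have density $K$ and covariance matrix $\Sigma$. Then*

$$\underline p_1(K)\ge\frac{2d}{\{\operatorname{var}(Y^t\Sigma^{-1}Y)\}^{1/2}}\ge c_1\sqrt d .$$

We use two known facts about a centered log-concave vector $Y$, in which $C$ is a universal constant. The first is the thin-shell inequality

$$\operatorname{var}(Y^t\Sigma^{-1}Y)\le Cd.\tag{3.4}$$

Klartag (2009) proved it for unconditional laws. The general case, needed only for the last inequality in (c), is due to Klartag and Lehec (2025). The second fact is that, for every polynomial $g$ of degree two and every $l\ge2$,

$$\{E|g(Y)|^l\}^{1/l}\le Cl^2\{Eg(Y)^2\}^{1/2};\tag{3.5}$$

see Carbery and Wright (2001).

These facts force $\|R\|$ to be large. The next lemma shows that a large $\|R\|$ requires many parameters.

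LEMMA 2. *If the kernel $K$ is unconditional and nonincreasing in each $|y_i|$, then $\|R\|\le A_m\,\underline p_m(K)$, where $A_m$ depends only on $m$.*

PROOF. By uniqueness, $R$ is a polynomial of degree $m$ in the variables $s_i=y_i^2$. For a multi-index $\beta$ with $|\beta|\le m$, put $D_\beta=(-s)^\beta\partial_s^\beta/\beta!$. Taylor's formula about $s$ gives the identity

$$R(0)=\sum_\beta D_\beta R(y).\tag{3.6}$$

We first bound each term. In one variable, $D_l$ commutes with dilations and acts on the finite-dimensional space of even polynomials $g$ of degree at most $2m$. Hence there is $B_m\ge1$ such that

$$\int_{-a}^a(D_lg)^2\le B_m^2\int_{-a}^ag^2\qquad\text{for all }a>0.$$

By mixing over $a$, the same inequality holds with any even weight that is nonincreasing in $|y|$. By Fubini's theorem it holds for $\|\cdot\|$, in each coordinate. The operator $D_\beta$ is a product of at most $m$ such operators, and none of them raises degrees. Thus $\|D_\beta R\|\le B_m^m\|R\|$.

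We next count the terms. Suppose that $D_\beta R\ne0$, and let $S$ be the support of $\beta$. Then

$$\Big(\prod_{i\in S}\partial_{y_i}\Big)R=\Big(\prod_{i\in S}2y_i\partial_{s_i}\Big)R\tag{3.7}$$

is a nonzero member of $W(K)$. It is odd in the coordinates in $S$ and even in the others, so different sets $S$ give linearly independent polynomials. Each $S$ supports at most $2^m$ indices $\beta$. Hence (3.6) has at most $2^m\underline p_m(K)$ nonzero terms.

Taking norms in (3.6) and using (2.2), we obtain $\|R\|^2\le(2B_m)^m\,\underline p_m(K)\|R\|$. □

PROOF OF THEOREM 5(a) AND (c). Put $g=1-y^t\Sigma^{-1}y/d$. By (3.4) and (3.5), $\|g^m\|\le(Cm^2d^{-1/2})^m$. So (2.2) gives $\|R\|\ge(Cm^2)^{-m}d^{m/2}$. An unconditional log-concave kernel satisfies the assumption of Lemma 2, and (a) follows.

For (c), write $R/R(0)=1-Q$, where $Q$ is a quadratic form of rank $k\ge1$. Then $\underline p_1(K)=k+2$. The variable $Q(Y)$ depends only on a $k$-dimensional projection of $Y$. That projection has a symmetric log-concave density, which is nonincreasing along rays. It can therefore be written as $\xi^{1/k}Z$, with $\xi$ uniform on $(0,1)$ and independent of $Z$ [Dharmadhikari and Joag-Dev (1988), Chapter 2]. Conditioning on $Z$ gives

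$$\|1-Q\|^2\ge\min_cE(1-c\,\xi^{2/k})^2=\frac4{(k+2)^2}.$$

On the other hand, (2.2) gives $\|1-Q\|=1/\|R\|\le\|g\|$. Since $\|g\|^2=\operatorname{var}(Y^t\Sigma^{-1}Y)/d^2$, this and (3.4) prove (c). □

Part (b) is proved in the Appendix. There we build a log-concave kernel that satisfies (3.3) exactly, with $k$ of order $\sqrt d$.

**4. Extensions and discussion.**

4.1. *Product kernels.* For a product kernel, $R=\sum_{|\alpha|\le2m}\pi_\alpha(0)\pi_\alpha$, where the $\pi_\alpha$ are products of univariate orthonormal polynomials. A univariate orthonormal quadratic does not vanish at zero. So $R$ contains the monomial $\prod_{i\in S}y_i^2$ for every set $S$ of size $m$, and (3.7) gives $\underline p_m(K)\ge\binom dm$. By (3.2), both counts equal $\{1+O(d^{-1})\}d^m/m!$. To first order, no kernel needs more.

4.2. *Bandwidth matrices.* A bandwidth matrix $hA^{-1}$ amounts to using the kernel $K_A(y)=\det(A)K(Ay)$, whose polynomial (2.1) is $R(Ay)$. For the box kernel of Theorem 4, the same $(2m+1)$-parameter model serves every positive diagonal $A$. No saving is possible if one model must serve all matrices.

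PROPOSITION 1. *Let $K$ be any kernel. If a model satisfies* (B) *on one nonempty open set for all the kernels $K_A$ with $A$ positive definite, then $p\ge\binom{d+2m}d$.*

PROOF. The space $V_*$ in the proof of Theorem 2 does not depend on the kernel. It therefore contains $H(Ay)$ for all such $A$, where $H$ is the leading form of $R$. Letting $A\to aa^t$ shows that it contains $H(a)(a^ty)^{2m}$ for every vector $a$. The powers $(a^ty)^{2m}$ with $a$ in a nonempty open set span all forms of degree $2m$. Differentiation now gives $V_*=\mathcal P_{2m}$. □

4.3. *Scope of the results.* The counts are the same for models consisting of probability densities. The lower bounds already cover such models. For the upper bounds, restrict $\theta$ in (3.1) to a bounded open set, and restrict $t$ to a ball about $x$ on which the mass is less than one. Placing the remaining mass elsewhere does not alter the estimator when $h$ is small.

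Our kernels were designed to minimize the number of parameters. We make no claim about the constants in their mean squared errors, which may be large. Boundary points, random bandwidths and the case $\gamma_0=1$ are not covered.

For $m\ge2$ we have proved the lower bound of order $d^{m/2}$ only for unconditional kernels. For a general log-concave kernel, Theorems 1, 2 and 5(c) give $p_m(K)\ge p_1(K)\ge c_1\sqrt d$. A version of Lemma 2 for all log-concave kernels would close this gap.

## APPENDIX

Below, $\|\cdot\|_\infty$ is the supremum over a ball about zero that contains the support of $K$. The norms $\|\cdot\|$, $\|\cdot\|_\infty$ and $|\cdot|$ are equivalent on each $\mathcal P_j$. Inside inner products, functions of $t$ are evaluated at $t=x+hy$. Put

$$\mu_n(w)=\frac1{nh^d}\sum_iK_i\,w\Big(\frac{X_i-x}h\Big),\qquad\mu(w)=E\mu_n(w)=\langle w,f\rangle .$$

With $\nu=f(\cdot,\theta)-f$, the equation $E\Psi_n=0$ reads

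$$\langle u,\nu\rangle-\gamma(z)\frac{\langle u,f(\cdot,\theta)\rangle}{\langle1,f(\cdot,\theta)\rangle}\langle1,\nu\rangle=0.\tag{A.1}$$

PROOF OF THEOREM 1. Write $V=V(K)$. The components of $u(x+h\,\cdot)$ span $V$, which contains $1$. For $\theta\in\Theta$ and small $h$ we have $\gamma(z)\ne1$. So (A.1) implies $\langle1,\nu\rangle=0$, and is equivalent to

$$\langle w,\nu\rangle=0\qquad\text{for all }w\in V.\tag{A.2}$$

This is the stationarity equation of a strictly concave function, so it has at most one root.

Reparametrize by $b=\log f(x+\cdot,\theta)\in V$. As $q$ runs through a basis of $V$ consisting of forms, $Tq$ runs through another basis. Thus (A.2) is equivalent to

$$h^{-j}\big\langle Tq,\ e^{b(h\,\cdot)}-f(x+h\,\cdot)\big\rangle=0,\qquad j=\deg q.$$

Since $Tq\perp\mathcal P_{j-1}$, the left side equals

$$\big\langle Tq,[e^b-f(x+\cdot)]_j\big\rangle+O(h),$$

where $[\cdot]_j$ denotes the Taylor term of degree $j$. The error bound also holds for derivatives in $b$, uniformly over $\mathcal F$ and over bounded sets of $b$.

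The limiting system is triangular. Its first equation is $e^{b_0}=f(x)$. For $j\ge1$, the term $[e^b]_j$ equals $e^{b_0}b_j$ plus a function of the parts of $b$ of lower degree. Moreover, $\langle Tq,q'\rangle=\langle Tq,Tq'\rangle$ is positive definite on forms of degree $j$. The limiting system therefore has a unique solution, which defines $\theta_0(f)$ and has the stated properties. The Jacobian there has a uniformly bounded inverse, so the inverse function theorem gives a root $\theta_h=\theta_0+O(h)$.

Now take $w=R$ in (A.2), expand $\nu$ about $x$, and apply (2.1) on $\mathcal P_{2m+1}$. This proves (a). It also shows that the bias is $O(h^{2m+2})$ uniformly over $\mathcal F$.

For (b), let $\Pi$ be the orthogonal projection on $V$. Define $Z_n\in V$ by $\langle Z_n,w\rangle=(\mu_n-\mu)(w)$ for $w\in V$. Write $f(x+hy,\theta)=f(x+hy,\theta_h)e^{w(y)}$ with $w\in V$. When $\gamma\equiv0$, the sample equation is

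$$\Pi\{f(\cdot,\theta_h)(e^w-1)\}=Z_n.$$

For small $\|Z_n\|$ it has a solution $\hat w$ with

$$f(x)\hat w=Z_n+O(h\|Z_n\|+\|Z_n\|^2).$$

The corresponding parameter $\tilde\theta$ is within $Ch^{-2m}\|Z_n\|$ of $\theta_h$. Since $nh^{d+4m}\asymp h^{-4}$, Bernstein's inequality shows that $\tilde\theta$ exists and lies in $\Theta$ outside an event of probability $O(\exp(-ch^{-4}))$. On that exceptional event, $\hat f_n(x)$ is bounded because $\Theta$ is compact.

Off the event, $\hat\theta_n=\tilde\theta$ for general $\gamma$ as well. Delicado (2006) observed this kind of coincidence for models with a free multiplicative constant. To verify it, let $L_n^0$ be the criterion for $\gamma\equiv0$. Its unique maximizer is $\tilde\theta$, and $z(\tilde\theta)=S_n$. Comparing $f(\cdot,\theta)$ with $(S_n/z)f(\cdot,\theta)$ gives

$$L_n^0(\tilde\theta)-L_n^0(\theta)\ge\int_{S_n}^z\frac{s-S_n}s\,ds\ge0.$$

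For small $h$ we have $\gamma\le\bar\gamma$ on the relevant range, for some $\bar\gamma\in(0,1)$. Hence

$$L_n(\tilde\theta)-L_n(\theta)\ge(1-\bar\gamma)\{L_n^0(\tilde\theta)-L_n^0(\theta)\}\qquad\text{on }\Theta,$$

as required.

Finally, $\hat f_n(x)=f(x,\theta_h)e^{\hat w(0)}$ and $Z_n(0)=\langle R,Z_n\rangle=(\mu_n-\mu)(R)$. The central limit theorem and the bound $E\|Z_n\|^2=O\{(nh^d)^{-1}\}$ complete the proof. □

For the lower bounds, let $J_j(x,\theta)$ map $a\in\mathbb R^p$ to the Taylor polynomial of degree $j$ of $a^tu(x+\cdot,\theta)$. Call $(x,\theta^*)$ *regular* if $J_0,\dots,J_{2m}$ have constant ranks near it. Regular points are dense, because ranks are bounded and lower semicontinuous.

At a regular point, let $V_j$ consist of the forms of degree $j$ in the range of $J_j$, and put $V_*=\bigoplus_{j\le2m}V_j$. Then $\dim V_*=\operatorname{rank}J_{2m}\le p$. This is a truncation of the least space of de Boor and Ron (1990). Part (a) of the next lemma is known for holomorphic functions [Izumi (2011)].

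From now on $\Pi$ is the orthogonal projection on $V_*$. Let $\Phi(\theta)$ be the Taylor polynomial of degree $2m$ of $\log\{f(x+\cdot,\theta)/f(x+\cdot,\theta^*)\}$. Uniformly over compact sets of $\theta$,

$$\Delta_\theta(y):=\log\frac{f(x+hy,\theta)}{f(x+hy,\theta^*)}=\Phi(\theta)(hy)+O(h^{2m+1}).\tag{A.3}$$

LEMMA A.1. *Let $(x,\theta^*)$ be regular.*

(a) *$V_*$ is closed under differentiation. In particular, it contains $1$ unless it is $\{0\}$.*

(b) *For $w\in V_j$ there are vectors $a(\theta)$, for $\theta$ near $\theta^*$, such that*
$$h^{-j}a(\theta)^tu(x+hy,\theta)=w(y)+O(h+|\theta-\theta^*|).$$

(c) *There is a neighborhood $N$ of $\theta^*$ such that, for $\theta$ in a fixed compact set with $\Phi(\theta)\in\Phi(N)$,*
$$\|\Delta_\theta-\Pi\Delta_\theta\|_\infty\le C\{h+|\Phi(\theta)|\}\|\Delta_\theta\|+Ch^{2m+1}.$$

PROOF. Let $w\in V_j$. By constancy of rank there is a smooth $a(x',\theta)\in\ker J_{j-1}(x',\theta)$ with $J_ja=w$ at $(x,\theta^*)$, where $J_{-1}=0$. Taylor's theorem gives (b). Differentiating the identities $a^t\partial^\alpha u=0$, $|\alpha|<j$, with respect to $x'_i$ gives $J_{j-1}(\partial_ia)=-\partial_iw$. This proves (a).

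For (c), let $F_j$ be the part of $\Phi(\theta)$ of degree $j$. The map $\theta\mapsto F_0+\dots+F_j$ has derivative $J_j$. By the constant rank theorem, it sends a small neighborhood $N$ into a submanifold whose tangent space at zero is $E_j=\operatorname{range}J_j(x,\theta^*)$. Its values on $N$ are therefore within $C\sum_{i\le j}|F_i|^2$ of $E_j$.

If $e\in E_j$ has no terms of degree below $j$, then $e\in V_j$. By linearity, every $e\in E_j$ satisfies $\operatorname{dist}(e_j,V_j)\le C\sum_{i<j}|e_i|$. The two bounds together give

$$\operatorname{dist}(F_j,V_j)\le C\Big(\sum_{i<j}|F_i|+|F_j|^2\Big).$$

Multiply by $h^j$ and sum. The distance from $\Phi(\theta)(h\,\cdot)$ to $V_*$ is then at most $C\{h+|\Phi(\theta)|\}\sum_jh^j|F_j|$. Equivalence of norms and (A.3) give (c). □

PROOF OF THEOREM 2. Choose a regular point at which (B) holds, and a monomial $q$ of degree $j\le2m$. Put

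$$\theta=\theta_{h,\varepsilon},\qquad\eta=h+\varepsilon+|\theta-\theta^*|,\qquad r=\Delta_\theta-\varepsilon h^jq .$$

Then $\nu=f\,(e^r-1)=f(x)\,r\{1+O(\eta)\}$. Multiplying (A.1) by the vectors of Lemma A.1(b) gives

$$\langle w,r\rangle-\gamma(z)\langle w,1\rangle\langle1,r\rangle=O(\eta\|r\|)$$

for each $w$ in a basis of $V_*$. Taking $w=1$ first, and using $\gamma_0\ne1$, we obtain $\|\Pi r\|\le C\eta\|r\|$. This bound is trivial if $V_*=\{0\}$.

Now $\Delta_\theta-\varepsilon h^j\Pi q=(\Delta_\theta-\Pi\Delta_\theta)+\Pi r$. By Lemma A.1(c), its supremum norm is at most $C\eta(\|\Delta_\theta\|+\varepsilon h^j)+Ch^{2m+1}$. For small $\eta$ the term in $\|\Delta_\theta\|$ can be absorbed, giving

$$\|\Delta_\theta/(\varepsilon h^j)-\Pi q\|_\infty\le C\eta+Ch/\varepsilon .$$

By Taylor's theorem, $\Delta_\theta$ is within $Ch^{j+1}$ of $\mathcal P_j$. By (B), $r(0)=o(h^{2m})$. Letting $h\to0$ and then $\varepsilon\to0$, we conclude that

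$$\Pi q\in\mathcal P_j,\qquad(\Pi q)(0)=q(0).$$

The second relation gives $\langle\Pi R,g\rangle=\langle R,\Pi g\rangle=g(0)$ on $\mathcal P_{2m}$. Hence $R=\Pi R\in V_*$.

The first relation says that the self-adjoint map $\Pi$ preserves each $\mathcal P_j$, $j\le2m$. For $w\in V_j$, it follows that $\Pi Tw$ is orthogonal to $\mathcal P_{j-1}$ and differs from $w$ by a member of $\mathcal P_{j-1}$. Hence $Tw=\Pi Tw\in V_*$. Together with Lemma A.1(a), this shows that $V_*\supset V(K)$. □

The next lemma deals with distant parameter values that fit equally well.

LEMMA A.2. *Under the assumptions of Theorem* 3, *for almost every $x$ there is an open dense set of interior points $\theta^*$ of $\Theta$ with two properties. The point $(x,\theta^*)$ is regular, and for each neighborhood $N$ of $\theta^*$, all members of $\Phi(\Theta)$ close enough to $\Phi(\theta^*)$ lie in $\Phi(N)$.*

PROOF. By analyticity, all the $J_j$ have maximal rank off the zero set of a nontrivial analytic function. For almost every $x$ this happens for an open dense set of $\theta$. Fix such an $x$. A change of $\theta^*$ only translates $\Phi$, so we may regard $\Phi$ as fixed. Let $\ell$ be its maximal rank; the case $\ell=0$ is trivial.

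Near an interior point where all ranks are maximal, $\Phi$ is a submersion onto an embedded $\ell$-manifold $M$. We take $M$ small enough that a linear map to $\mathbb R^\ell$ is a chart for it. Let $Z$ be the compact image of the points of $\Theta$ where $\Phi$ has rank below $\ell$. Sard's theorem, applied to $\Phi$ followed by that linear map, shows that $M\setminus Z$ is open and dense in $M$.

Let $D$ be a closed ball disjoint from $Z$. By compactness and the constant rank theorem, $\Phi(\Theta)\cap D$ is covered by finitely many compact sets $G_i$, each contained in an embedded $\ell$-manifold $M_i$. The relative boundaries of the sets $M\cap G_i$ are nowhere dense in $M$.

Consider a point of $M$ interior to $D$ and off these boundaries. For each $i$, either the point is outside $G_i$, or a neighborhood of it in $M$ lies in $M_i$. In the second case $M$ and $M_i$ coincide near the point, since their dimensions agree. Thus $\Phi(\Theta)$ is locally contained in $M$ on an open dense subset of $M$. Submersions are open maps, so the preimage of this subset has the required properties. □

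PROOF OF THEOREM 3. Take $(x,\theta^*)$ from Lemma A.2. By passing to subsequences, we may assume that $nh^{d+4m}$ is bounded or tends to infinity.

Suppose first that it is bounded. Compare $g=0$ with the constant $g=b_n=n^{-2m/(4m+d)}$. Replace each observation having $K_i=0$ by a dummy symbol; this does not affect the estimator. The two laws of one such censored observation have chi-squared divergence $O(h^db_n^2)=O(n^{-1})$. The divergence between the two samples is therefore bounded. The two-point inequality [Tsybakov (2009), Theorem 2.2] gives a maximal risk of at least $cb_n^2$.

Suppose now that $nh^{d+4m}\to\infty$. Since $\dim V_*<\dim W(K)$, Lemma A.1(a) shows that $R\notin V_*$. Let $g$ be the positive multiple of $R-\Pi R$ with $|g|=1$. Then $g\perp V_*$ and $g(0)=\langle R,g\rangle>0$.

We may take $\delta$ as small as we wish, and the constants $c,C$ below do not depend on it. Put $\varepsilon=\delta h^{2m}$ and $g_n=\varepsilon g(\cdot/h)$, so that $|g_n|\le\delta$. Let the true density be $f^{g_n}$, and write $r=r_\theta=\Delta_\theta-\varepsilon g$. Up to an additive constant, $-h^{-d}L_n$ equals

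$$Q_n(\theta)=\mu(e^r-1)-\mu_n(r)-\int_{\mu(1)}^{\mu(e^r)}\gamma(h^ds)\frac{s-\mu_n(1)}s\,ds .$$

Let $Q$ be the same expression with $\mu$ in place of $\mu_n$. We need three estimates.

First, $r$ is bounded and lies within $Ch^{4m+1}$ of $\mathcal P_{4m}$, uniformly on $\Theta$. For each monomial, $(\mu_n-\mu)(y^\alpha)=O_p\{(nh^d)^{-1/2}\}=o_p(\varepsilon)$. Also $|\mu(e^r)-\mu(1)|\le C\|r\|$. Hence, uniformly on $\Theta$,

$$|Q_n-Q|\le o_p(\varepsilon)\|r\|+o_p(\varepsilon^2).\tag{A.4}$$

Second, Jensen's inequality gives

$$0\le\int_{\mu(1)}^{\mu(e^r)}\frac{s-\mu(1)}s\,ds\le\mu(e^r-1-r).$$

With $\bar\gamma<1$ as in the proof of Theorem 1, it follows that

$$Q\ge(1-\bar\gamma)\mu(e^r-1-r)\ge c\|r\|^2.\tag{A.5}$$

Third, when $\|r\|_\infty\le C\varepsilon$, Taylor expansion gives

$$Q=\tfrac12f(x,\theta^*)\,\Gamma(r)+o(\varepsilon^2),\qquad\Gamma(r)=\|r\|^2-\gamma_0\langle1,r\rangle^2.\tag{A.6}$$

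The form $\Gamma$ is equivalent to $\|\cdot\|^2$, because $\gamma_0<1$.

The following statements hold with probability tending to one. Write $\hat r$ and $\hat\Delta$ for the values at $\hat\theta_n$. The inequality $Q_n(\hat\theta_n)\le Q_n(\theta^*)$, with (A.4)–(A.6), gives $\|\hat r\|\le C\varepsilon$. By (A.3) and equivalence of norms, $\|\hat r\|_\infty\le C\varepsilon$ and $|\Phi(\hat\theta_n)|\le C\delta$. For small $\delta$, Lemmas A.2 and A.1(c) now give

$$\|\hat r-(\Pi\hat\Delta-\varepsilon g)\|_\infty\le C\delta\varepsilon .$$

By (A.4) and (A.6), $\Gamma(\hat r)\le\varepsilon^2\Gamma(g)+o_p(\varepsilon^2)$. Since $g\perp V_*$, and $V_*$ is $\{0\}$ or contains $1$,

$$\Gamma(\Pi\hat\Delta-\varepsilon g)=\Gamma(\Pi\hat\Delta)+\varepsilon^2\Gamma(g).$$

Therefore $\|\Pi\hat\Delta\|_\infty\le C\delta^{1/2}\varepsilon$, and $\hat r(0)\le-\varepsilon g(0)/2$ for small $\delta$.

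Since $\hat r(0)=\log\{\hat f_n(x)/f^{g_n}(x)\}$, the risk is at least $c\delta^2h^{4m}$. In the present case this is of larger order than $n^{-4m/(4m+d)}$. □

PROOF OF THEOREM 5(b). By (3.2), it suffices to treat large $d$. Let $Z_1,Z_2$ be independent $N(0,1/4)$ variables. The density of $(Z_1,Z_1+Z_2)$ is proportional to $\exp\{-t^2/2-\chi(s,t)\}$, where

$$\chi(s,t)=2s^2+2(t-s)^2-t^2/2$$

is positive definite. By the *moment vector* of a bivariate law we mean its moments of total orders $1,\dots,2m$.

We first set up perturbations that can correct small errors in the moment vector. For smooth functions $\varphi_i$ with compact support in $\{\chi<1\}$, let $M(\lambda)$ be the moment vector of the density proportional to

$$\exp\Big(-t^2/2-\chi-\sum_i\lambda_i\varphi_i\Big).$$

The derivative of $M$ in $\lambda_i$ at zero is minus the vector of covariances of $\varphi_i$ with the monomials. As $\varphi_i$ varies, these vectors fill the whole space; otherwise a nonconstant polynomial would be constant on $\{\chi<1\}$. We can therefore choose the $\varphi_i$ so that $M'(0)$ is the identity. Fix $\varepsilon>0$ so small that, for $|\lambda|\le\varepsilon$, the function $\chi+\sum\lambda_i\varphi_i$ is convex and

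$$|M(\lambda)-M(0)-\lambda|\le\varepsilon/2.\tag{A.7}$$

For $L\ge1$, let $\chi_L$ equal $\chi$ where $\chi\le L^2$, and $2L\chi^{1/2}-L^2$ elsewhere. The functions $\chi_{L,\lambda}=\chi_L+\sum\lambda_i\varphi_i$, $|\lambda|\le\varepsilon$, are convex and have a common Lipschitz constant $A_L$. Put $k=\lceil A_L\sqrt d\,\rceil+1$. For $y=(y',y'')\in\mathbb R^k\times\mathbb R^{d-k}$, write

$$\rho_1=|y'|,\qquad\rho_2=|y''|,\qquad s=\sqrt d(\rho_1-1),\qquad t=\sqrt d(\rho_2-1),$$

and define

$$K_\lambda(y)\propto\exp\{-(k-1)\rho_1-(d-k-1)\rho_2-\chi_{L,\lambda}(s,t)\}\,\mathbf 1\{s\le L,\ t\le L\}.$$

The negative of the exponent is convex in $(\rho_1,\rho_2)$. For large $d$ it is also nondecreasing in each argument, because $k-1$ and $d-k-1$ are both at least $A_L\sqrt d$. This is the step that requires $k$ to be of order $\sqrt d$. It follows that $K_\lambda$ is an unconditional log-concave kernel.

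Under $K_\lambda$, the pair $(s,t)$ has density on $(-\sqrt d,L]^2$ proportional to

$$(\rho_1e^{1-\rho_1})^{k-1}(\rho_2e^{1-\rho_2})^{d-k-1}e^{-\chi_{L,\lambda}(s,t)}.$$

The first two factors are at most one. As $d\to\infty$ with $L$ fixed, they tend to $1$ and $e^{-t^2/2}$ respectively. The last factor is at most $Ce^{-\chi_1}$, which decays exponentially.

Let $M_{L,d}(\lambda)$ be the moment vector of

$$\tfrac12\sqrt d\,(\rho_1^2-1,\ \rho_2^2-1)=\Big(s+\frac{s^2}{2\sqrt d},\ t+\frac{t^2}{2\sqrt d}\Big).$$

Dominated convergence gives

$$\lim_{L\to\infty}\limsup_{d\to\infty}\sup_{|\lambda|\le\varepsilon}|M_{L,d}(\lambda)-M(\lambda)|=0.\tag{A.8}$$

Now put $G_i=1+2Z_i/\sqrt d$. Let $b_d$ be the moment vector of $\frac12\sqrt d\,(G_1-1,\ G_1G_2-1)$, so that $b_d\to M(0)$. By (A.7) and (A.8), we can fix $L$, depending only on $m$, such that for all large $d$ the continuous map

$$\lambda\mapsto\lambda-M_{L,d}(\lambda)+b_d$$

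sends the ball $\{|\lambda|\le\varepsilon\}$ into itself. Brouwer's theorem gives a $\lambda$ with $M_{L,d}(\lambda)=b_d$.

For this $\lambda$, the pairs $(\rho_1^2,\rho_2^2)$ and $(G_1,G_1G_2)$ have the same moments up to order $2m$. Hence

$$E\rho_1^{2a}\rho_2^{2b}=EG_2^b\,EG_1^{a+b}=EG_2^b\,E\rho_1^{2a+2b},\qquad a+b\le2m,$$

which is (3.3). The directions of $y'$ and $y''$ are uniform, and are independent of each other and of the radii. Lemma 1, followed by (3.2) in dimension $k$, gives

$$p_m(K_\lambda)\le\binom{k+m}m+\sum_{j<m}(k+2)^j\le C_md^{m/2}.\qquad\square$$

## REFERENCES

CAO, R., OKUNO, A., NAKAGAWA, K. and SHIMODAIRA, H. (2021). Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951.

CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

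CHENG, M.-Y., CHOI, E., FAN, J. and HALL, P. (2000). Skewing methods for two-parameter locally parametric density estimation. *Bernoulli* **6** 169–182.

COPAS, J. B. (1995). Local likelihood based on kernel censoring. *J. Roy. Statist. Soc. Ser. B* **57** 221–235.

DE BOOR, C. and RON, A. (1990). On multivariate polynomial interpolation. *Constr. Approx.* **6** 287–302.

DELICADO, P. (2006). Local likelihood density estimation based on smooth truncation. *Biometrika* **93** 472–480.

DHARMADHIKARI, S. and JOAG-DEV, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press, Boston.

EGUCHI, S. and COPAS, J. B. (1998). A class of local likelihood methods and near-parametric asymptotics. *J. Roy. Statist. Soc. Ser. B* **60** 709–724.

HJORT, N. L. and JONES, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24** 1619–1647.

IZUMI, S. (2011). Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals. arXiv:1102.2813.

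KLARTAG, B. (2009). A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Related Fields* **145** 1–33.

KLARTAG, B. and LEHEC, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

LOADER, C. R. (1996). Local likelihood density estimation. *Ann. Statist.* **24** 1602–1618.

PARK, B. U., KIM, W. C. and JONES, M. C. (2002). On local likelihood density estimation. *Ann. Statist.* **30** 1480–1495.

RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
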